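# Matching Pennies against Finite Automata with a Write-Once Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow and Whang showed that in repeated Matching Pennies one deterministic polynomial-time strategy dominates all deterministic finite automata and converges in a polynomial number of rounds. We give a short proof. The strategy fills in a single table and never changes an entry. It needs no homing sequence, no search for cycles and no estimate of the opponent's size. A variant loses at most $3n^3$ rounds in the entire game against an automaton with $n$ states.

## 1 Introduction

Imagine playing Matching Pennies against a machine. In every round you each show one side of a coin, and you win if the sides agree. The machine is a deterministic finite automaton that reacts to your moves. You cannot see its state, you cannot reset it and you do not know its size. How soon can you be winning almost every round?

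Fortnow and Whang [FW94, Theorem 3.4] showed that polynomially many rounds suffice, even for a player restricted to polynomial time. Their paper has several results. We regard this one as its main theorem: it is the only one that achieves domination efficiently, and it has the most substantial proof.

That proof adapts the learning methods of Angluin [Ang87] and Rivest and Schapire [RS93]. The player guesses the number of states, builds a homing sequence and grows a winning continuation for each response to it. If a continuation fails, he lengthens the homing sequence and discards all the continuations. If one becomes long, he extracts a cycle, which an argument about periodic words shows to be correct. An outer loop doubles the guessed number of states whenever something goes wrong.

We show that all of this can be replaced by one rule. Play in phases. If the opponent's moves so far in the phase are listed in your table, play the action listed. Otherwise write down the action that would have won the next round and begin a new phase.

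Because entries never change, two phases that find the automaton in the same state run along the same track. An automaton with $n$ states thus has at most $n$ tracks. Every phase goes further along its track than any earlier phase, so the phases become long. Except in its last round, a phase can lose only where its track parts from another one, so it loses at most $n$ times. This is the whole argument (Theorem 3.1).

The algorithm of Fortnow and Whang has a property that their theorem does not state: it eventually stops losing altogether. Our basic strategy lacks this property, but changing one instruction restores it (Theorem 3.2). For completeness we also give a direct proof of their other positive result on finite automata, eventual domination by a recursive strategy in arbitrary games (Theorem 3.3). They derive it by modifying a proof of Gilboa and Samet [GS89].

Two ingredients of our main proof come from [FW94]. One is to learn a winning action by playing heads and watching the result. The other is to count pairs of states that have been told apart. The division into phases is the incremental parsing of Ziv and Lempel [ZL78]. Feder, Merhav and Gutman [FMG92] used that parsing to predict arbitrary sequences, but their bound on the excess error rate decays only like $1/\sqrt{\log k}$ in the number $k$ of rounds. Farias, Moallemi, Van Roy and Weissman [FMVW10] used it to get asymptotic optimality against reactive opponents. Kosoy [Kos26] bounds prediction errors phrase by phrase for highly compressible sequences. The point here is that a player who never revises his table *forces* the automaton to produce few phrases.

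We know of no other proof of the Fortnow-Whang theorem. Freund et al. [FKM+95] give efficient strategies against other classes of opponents, including automata with probabilistic actions and small cover time. Makarov [Mak20] shows that, for each $n$, some automaton with $2^n\,\mathrm{poly}(n)$ states loses only finitely often against every $n$-state automaton.

## 2 Definitions and Preliminaries

We work in the model of [FW94].

### 2.1 Games and strategies

In each round of a repeated stage game, Players I and II simultaneously choose actions from finite sets, and Player I receives an integer payoff $u_{\mathrm I}$ determined by the two actions. In *Matching Pennies* Player I chooses $h$ or $t$ and Player II chooses $H$ or $T$. Player I *wins* and receives $1$ if the letters match. Otherwise he *loses* and receives $-1$.

A *strategy* maps finite histories to actions. It is *recursive* if the map is computable, and *polynomial-time* if it is computable in time polynomial in the length of the history.

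A *finite automaton* for Player II has finitely many states, one of them initial. The current state determines its action. That state and Player I's action determine its next state. All our automata are deterministic, and we assume nothing about their connectivity.

### 2.2 Payoffs and domination

Fix both strategies and let $V(k)$ be Player I's total payoff in the first $k$ rounds. His *limit of the means* payoff is $\pi^\infty=\liminf_k V(k)/k$. For $0<\delta<1$, his *discounted* payoff $\pi^\delta$ gives round $k$ the weight $(1-\delta)\delta^{k-1}$. Equivalently, if $K$ is a random positive integer with $\Pr[K\ge k]=\delta^{k-1}$, then

$$\pi^\delta=(1-\delta)\,\mathrm E[V(K)],\qquad \mathrm E[K]=\frac1{1-\delta}. \tag{1}$$

Against a fixed opponent, a strategy $\sigma$ is *optimal* if every strategy $\sigma'$, computable or not, satisfies

$$\pi^\infty(\sigma)\ge\pi^\infty(\sigma')\qquad\text{and}\qquad \liminf_{\delta\to1^-}\big(\pi^\delta(\sigma)-\pi^\delta(\sigma')\big)\ge0 .$$

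It is *eventually optimal* if, for some $k_0$, this holds for all $\sigma'$ that play the same first $k_0$ rounds as $\sigma$. A strategy *(eventually) dominates* a class of opponents if it is (eventually) optimal against each of them.

### 2.3 Bounding the number of rounds

Let $n$ be the number of states of the smallest automaton for Player II's strategy. We say that $\sigma$ *converges in $p(m)$ rounds* if both of the following hold for every $\alpha>0$:

- $V(k)/k\ge\pi^\infty(\sigma)-\alpha$ whenever $k\ge p(n/\alpha)$.
- $\pi^\delta(\sigma)\ge\pi^\delta(\sigma')-\alpha$ for every $\sigma'$ whenever $\delta\ge2^{-1/p(n/\alpha)}$.

Equation (6) of [FW94] has the same strategy in both terms. In the second condition we read one of them as an arbitrary competitor, as in their Equation (4).

## 3 Main Results

The first theorem is Theorem 3.4 of [FW94], for both kinds of payoff and with explicit bounds.

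**Theorem 3.1** *In Matching Pennies there is a deterministic polynomial-time strategy that, for all $n$ and $k$, loses at most $3\sqrt{n^3k}$ of the first $k$ rounds against any $n$-state automaton. It dominates all finite automata and converges in $72m^3$ rounds.*

Fortnow and Whang note that their result extends to two-action games in which Player I's best payoff does not depend on Player II's action. Our proof covers these games too, with any finite number of actions, as we explain after it.

The next theorem is not needed for domination or convergence. It shows that the table can also bring the losses to an end.

**Theorem 3.2** *In Matching Pennies there is a deterministic polynomial-time strategy that, for all $n$, loses at most $3n^3$ rounds against any $n$-state automaton and wins every round after round $6n^4$.*

The last theorem is Theorem 3.2 of [FW94]. Its proof is independent of the other two and applies a known principle, optimism, in the manner of Sunehag and Hutter [SH12].

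**Theorem 3.3 (Fortnow-Whang)** *In every stage game some recursive strategy eventually dominates all finite automata.*

## 4 Proofs of Main Theorems

**Proof of Theorem 3.1:** Player I keeps a table $D$, initially empty, that assigns actions to strings over $\{H,T\}$. He plays as in Figure 1.

> **PHASE:** Set $x$ to the empty string.
>
> **FOLLOW:** While $D(x)$ is defined, play $D(x)$ and append Player II's action to $x$.
>
> **RECORD:** Play $h$. Set $D(x)$ to the action that would have won this round. Go to PHASE.

*Figure 1: The write-once strategy.*

After $k$ rounds the table has at most $k$ entries, each for a string of length less than $k$. Rerunning the algorithm on Player II's past actions therefore gives the next action in polynomial time.

Call the string $x$ recorded at the end of a phase its *key*. Different phases have different keys, and a phase with key $x$ lasts $|x|+1$ rounds.

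Fix an opposing automaton $M$ with $n$ states. Let $D^*$ consist of all entries ever written in the game, with the value $h$ on all other strings. Then $D^*$ is itself a strategy: after seeing the actions $x$, play $D^*(x)$. For each state $q$, let $R_q$ be the infinite sequence of actions that $M$, started in $q$, plays against $D^*$.

Entries never change, so the FOLLOW rounds of a phase that starts in state $q$ are an initial part of this play. The action of $M$ in the round after them depends only on its state. Hence:

$(*)$ *If a phase starts in state $q$ and has key $x$, then $x$ is a prefix of $R_q$ and $D^*(x)$ wins against the next letter of $R_q$.*

**Lemma 4.1** *There are at most $n$ keys of each length, and each phase loses at most $n-1$ rounds in FOLLOW.*

**Proof:** The first claim holds because every key is a prefix of some $R_q$.

Suppose a phase that starts in $q$ loses by playing $D(x)$. Then $x$ is a prefix of $R_q$ and $D^*(x)$ loses against the next letter. But $x$ is the key of an earlier phase, which started in some state $q'$. By $(*)$, $x$ is a prefix of $R_{q'}$ and $D^*(x)$ wins against the next letter there. So $q'\ne q$, and $x$ is the longest common prefix of $R_q$ and $R_{q'}$. Each of the $n-1$ states $q'\neq q$ thus accounts for at most one loss in the phase. □ (Lemma 4.1)

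Suppose $f$ phases are completed in the first $k$ rounds. At most $n$ of them have any given duration, so the $j$th shortest lasts at least $j/n$ rounds. Summing over $j$ gives $k\ge f^2/(2n)$. Counting RECORD, each phase loses at most $n$ rounds. The number of losses in the first $k$ rounds is therefore at most

$$n(f+1)\le n\big(\sqrt{2nk}+1\big)\le3\sqrt{n^3k}.$$

It remains to translate this into payoffs. We have $V(k)\ge k-6\sqrt{n^3k}$. Using Equation (1) and $\mathrm E[\sqrt K]\le\sqrt{\mathrm E[K]}$, we get

$$\frac{V(k)}k\ge1-6\sqrt{n^3/k},\qquad \pi^\delta\ge1-6\sqrt{n^3(1-\delta)}. \tag{2}$$

No strategy earns more than $1$, so ours is optimal against $M$.

For convergence we may assume $\alpha\le2$, since all payoffs lie in $[-1,1]$. Let $N=72(n/\alpha)^3$, so that $6\sqrt{n^3/N}=\alpha\sqrt{\alpha/2}\le\alpha$. If $k\ge N$, the first bound in (2) is at least $1-\alpha$. If $\delta\ge2^{-1/N}$, then $1-\delta\le1/N$ and the second bound is at least $1-\alpha$. □ (Theorem 3.1)

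Now take any stage game in which $c=\max_a u_{\mathrm I}(a,A)$ is the same for every action $A$ of Player II. Call a round won if it pays $c$, and let $h$ be any fixed action. The count of losses is unchanged. A loss costs at most $\Delta=c-\min u_{\mathrm I}$, which we may assume is positive. So (2) holds with $c$ in place of the leading $1$ and $3\Delta$ in place of $6$. The strategy dominates all finite automata and converges in $9\Delta^3m^3$ rounds.

**Proof of Theorem 3.2:** Say that an infinite sequence has *size* at most $s$ if it can be written as $uvvv\cdots$ with $v$ nonempty and $|u|+|v|\le s$. Replace RECORD by the instruction in Figure 2.

> **GAMBLE:** Let $y$ be the string of actions that Player I has played since his last loss, or since the start if he has not lost. Choose a sequence of least size that begins with $y$. Play its continuation after $y$ until a round is lost. Then set $D(x)$ to the action that would have won the first round of this GAMBLE. Go to PHASE.

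*Figure 2: The variant that stops losing. Ties are broken by any fixed simple rule.*

If $y$ is empty we choose $hhh\cdots$. Otherwise $yyy\cdots$ is a candidate, so we need only try the pairs $u,v$ for which $uv$ is a prefix of $y$. The strategy therefore runs in polynomial time.

A phase may now last forever, in which case it has no key. Statement $(*)$ and Lemma 4.1 hold with the same proofs, and each phase still loses at most $n$ rounds. To bound the number of phases we use a weak form of the theorem of Fine and Wilf [FiW65].

**Lemma 4.2** *Two sequences of size at most $n$ that agree in their first $2n$ places are equal.*

**Proof:** Write them as $a=uvv\cdots$ and $b=u'v'v'\cdots$ with $|uv|,|u'v'|\le n$, and put $d=|v|$ and $e=|v'|$. Suppose they first differ in place $i>2n$. Then $i-d-e>|u|+|u'|$, so

$$a_i=a_{i-d}=b_{i-d}=b_{i-d-e}=a_{i-d-e}=a_{i-e}=b_{i-e}=b_i,$$

a contradiction. □ (Lemma 4.2)

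Consider a GAMBLE and the state of $M$ at the start of its string $y$. From that state exactly one sequence of actions wins forever. This sequence begins with $y$. It has size at most $n$, because along it each state determines the next. The chosen sequence therefore also has size at most $n$. By Lemma 4.2, if the winning streak reaches length $2n$, the GAMBLE never ends.

Every phase after the first starts just after a loss, so $y$ lies within the phase. Hence every key has the form $zw$, where $z$ is empty or ends with a round lost in FOLLOW, and $w$ covers fewer than $2n$ rounds, all won. In a won round Player II's action is the one that $D^*$ predicts. So $z$ and $|w|$ determine the key.

By the proof of Lemma 4.1, a nonempty $z$ consists of a string $x$ at which two of the sequences $R_q$ part, followed by the letter that defeats $D^*(x)$. The tree formed by $n$ sequences has at most $n-1$ branching points. There are thus at most $n$ choices for $z$, and at most $2n^2$ keys. The game has at most $2n^2+1$ phases and at most $n(2n^2+1)\le3n^3$ losses.

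Finally, every loss ends a streak of fewer than $2n$ wins. We have shown this for losses in GAMBLE. A loss in FOLLOW occurs at a key $zw$, where the streak has length $|w|<2n$. So the last loss comes by round $2n\cdot3n^3=6n^4$. □ (Theorem 3.2)

**Proof of Theorem 3.3:** Let $|u_{\mathrm I}|\le U$. Weight each transition of an automaton by the payoff it gives Player I. The *value* $\mathrm{val}(q)$ of a state is the largest mean weight of a simple cycle reachable from $q$. The *plan* at $q$ takes a shortest path to such a cycle and then goes around it forever.

Suppose the automaton has at most $i$ states. Any walk from $q$ splits into simple cycles and fewer than $i$ further transitions, so any $r$ rounds pay at most $r\,\mathrm{val}(q)+2Ui$. The first $r$ rounds of the plan consist of full laps and fewer than $i$ further transitions, so they pay at least $r\,\mathrm{val}(q)-2Ui$.

List all automata as $M_1,M_2,\dots$ by increasing number of states, so that $M_i$ has at most $i$ states. Call $M_i$ *live* in round $k$ if $i^3\le k$ and $M_i$ is consistent with the first $k-1$ rounds. In round one, and whenever the live set changes, Player I picks a live automaton whose current state has the largest value and starts the plan at that state. If none is live he plays a fixed action. This strategy is recursive.

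Let the opponent be $M_j$. The value of its current state never increases, so it equals a constant $\nu$ from some round $k_0$ on. Any strategy that plays the same first $k_0$ rounds earns at most $k\nu+O(1)$ in $k$ rounds. Here and below the constants may depend on $j$ and the game.

Each automaton enters and leaves the live set at most once. The first $k$ rounds therefore split into at most $2k^{1/3}+1$ stretches on which that set is constant. From round $j^3$ on $M_j$ is live, so each plan starts at a state of value at least $\nu$. The chosen automaton predicts every round of its stretch correctly, except possibly the last. Such a stretch of $r$ rounds thus pays at least $r\nu-2Uk^{1/3}-2U$. Summing, $V(k)\ge k\nu-O(k^{2/3})$.

This gives eventual optimality for the limit of the means. By Equation (1) and $\mathrm E[K^{2/3}]\le\mathrm E[K]^{2/3}$, the discounted advantage of any such competitor is $O((1-\delta)^{1/3})$, which tends to zero. □ (Theorem 3.3)

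## 5 Open Questions

- A player who knows $n$ and has unlimited time can follow the majority of the $n$-state automata consistent with the history. Each loss at least halves their number, so he loses $O(n\log n)$ rounds. Can a polynomial-time strategy match this?
- The strategy of Figure 1 loses on the order of $\sqrt k$ rounds even against an opponent who always plays $T$. Is the factor $n^{3/2}$ in its bound also tight?
- Against a probabilistic automaton, phases that start in the same state need not follow the same track. For which such automata does some version of the table argument survive?
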